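# Global Minimization of Regularized Quantization Functionals

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularized principal manifolds are fitted by alternating between projection and regression, a procedure with no global guarantee. Smola, Mika, Schölkopf and Williamson (2001) asked whether a global minimum can be found efficiently, and whether probabilistic assignment can be put to use. We show that the second question holds the answer to the first.

Let the latent positions be drawn from their posterior at temperature $T>0$, on batches of doubling size. Consider squared loss, a quadratic regularizer of weight $\lambda\le1$, and any continuous kernel bounded by one on a compact latent space. A single run then comes within a factor $1+\varepsilon$ of the global minimum $R_T^*$ of the soft functional with probability at least $\frac14(\varepsilon/64)^{47\kappa}$, where $\kappa=R_T^*/(\lambda T)$. No generative model is assumed, and the problem enters this bound only through $\kappa$. For finite latent grids and fixed $\kappa,\lambda$, restarts give a fully polynomial approximation scheme. If the data radius is also $O(\sqrt T)$, then $b$ correct bits cost a number of real operations polynomial in $b$ and the input size.

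For hard assignments, with $\lambda$ and a Hölder kernel on a cube fixed, we obtain a scheme that is linear in the size of the data and exponential in $\varepsilon^{-1}\log^2(2/\varepsilon)$. Conversely, in unbounded dimension the hard-assignment problem is NP-hard for *every* nonconstant continuous kernel. Under the randomized exponential time hypothesis, neither $\kappa$ nor $\varepsilon^{-1}$ in these exponents can be replaced by a smaller power.

**Keywords:** Principal Curves, Regularization, Kernels, Generative Topographic Map, Stochastic EM, Global Optimization, Hardness of Approximation

## 1. Introduction

Kernel methods for supervised learning owe much of their success to convexity: the estimator that the theory analyzes is the one that the algorithm returns. In unsupervised learning this link is usually broken. Smola et al. (2001) carried regularization operators and uniform convergence bounds over to principal manifolds, but their learning rates concern a global minimizer, which their algorithm need not find. Two of the questions with which they conclude concern this gap.

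- The first is whether some efficient algorithm finds a *global* minimum of the regularized quantization functional. Searching a cover of the function class does not qualify, since its size is exponential in the dimension of the data.

- The second is whether one can exploit *probabilistic* assignment of observations to the manifold, as in the generative topographic map (GTM) of Bishop et al. (1998). Such methods tend to behave better numerically, although their objectives are still nonconvex.

We treat the two questions together. Section 2 attaches a temperature to the quantization functional. Section 3 modifies the projection and adaptation algorithm in two ways: latent positions are sampled, and the batch size doubles in each round. Earlier work is discussed in section 4.

The main result is Proposition 3 in section 5. We compare the algorithm with a supervised learner whose latent positions are supplied by the global optimum. After $n$ examples this learner has excess risk $O(1/n)$. The same excess risk bounds the relative entropy between the optimal assignments and those the learner would produce itself. Letting it label its own next $2n$ examples therefore costs a *bounded* amount of relative entropy, however large $n$ is. Only $O(\log(1/\varepsilon))$ rounds are needed, so the algorithm behaves like the supervised learner with probability polynomial in $\varepsilon$.

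For the quadratic regularizer the degree of this polynomial is $O(\kappa)$, where $\kappa$ is the optimal value divided by $\lambda T$. Section 5 also treats other convex regularizers on bounded manifolds, hard assignments, solutions of high precision, and isotropic noise. Section 6 shows that in unbounded dimension no choice of nonconstant kernel permits a substantially better exponent, under a standard complexity hypothesis. The longer proofs are in Appendix A.

## 2. The Quantization Functional at Positive Temperature

Let $\mu$ be a distribution on $\mathbb R^d$ with $S:=\int|x|^2d\mu<\infty$. In statements about running time, $\mu$ is the empirical measure of $m$ arbitrary points.

Let $\mathcal Z$ be a compact metric space and $k$ a continuous positive semidefinite kernel on it with $k(z,z)\le1$. Write $k(z,z')=\langle\Phi(z),\Phi(z')\rangle$, and let $\mathcal H$ be the closed span of $\Phi(\mathcal Z)$. A manifold is a map $f(z)=W\Phi(z)$, where $W:\mathcal H\to\mathbb R^d$ is linear with finite Hilbert–Schmidt norm $\|W\|$. In particular $|f(z)|\le\|W\|$. Like Smola et al. (2001, section 5), we omit the constant offset. Their expansion in $M$ nodes is included, since it amounts to projecting $\Phi$ onto the span of $M$ feature vectors.

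Given a regularizer $Q\ge0$ and $0<\lambda\le1$, the regularized quantization functional is

$$R_0[f]:=\int\min_{z\in\mathcal Z}|x-f(z)|^2\,d\mu(x)+\lambda Q[f].\tag{1}$$

For a probability measure $\nu$ on $\mathcal Z$ and $T>0$, its probabilistic version is

$$R_T[f]:=-T\int\log Z_f(x)\,d\mu(x)+\lambda Q[f],\qquad Z_f(x):=\int e^{-|x-f(z)|^2/T}d\nu(z).\tag{2}$$

Clearly $0\le R_0\le R_T$. We write $R_T^*$ for the infimum over a class $\mathcal F$, and consider two settings.

**Quadratic setting.** Here $\mathcal F$ contains all manifolds and $Q[f]=\|W\|^2$. The restriction $\lambda\le1$ loses nothing, since a larger weight can be absorbed into $k$. Note that $R_T^*\le R_T[0]=S$.

**Bounded setting.** Here $\mu$ is supported in the ball of radius $r$, and $\mathcal F$ consists of the manifolds contained in that ball. Either $Q[f]=\|W\|^2$, or $\dim\mathcal H<\infty$ and $Q$ is any finite nonnegative convex function of $W$. This admits $\ell_1$ regularizers as well as $Q=0$.

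In both settings $R_T$ has a minimizer for $T>0$. Indeed, a minimizing sequence is bounded, weak convergence of $W$ implies pointwise convergence of $f$, and dominated convergence applies to the first term of (2).

**Example 1 (Generative Topographic Map)** *Let $\nu$ be uniform on a grid. Up to scaling and an additive constant, (2) is the penalized negative log-likelihood of the GTM with noise variance $T/2$.*

**Example 2 (Principal Curves)** *For $k(z,z')=\min(z,z')$ on $[0,1]$, the manifolds are curves starting at the origin and $\|W\|^2=\int|f'|^2$. Minimizing (1) amounts to penalizing the squared length. With $\nu$ on a grid, (2) is an elastic net (Durbin and Willshaw, 1987).*

**Example 3 (Gaussian Mixtures)** *Let $\mathcal Z=\{1,\dots,M\}$, $\Phi(j)=e_j$ and $Q=0$. Minimizing (2) is maximum likelihood estimation of the means of a spherical Gaussian mixture with given weights and variance. The constraint of the bounded setting is harmless here, since projecting a mean onto the ball increases none of its distances to the data.*

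## 3. An Algorithm for Minimizing $R_T[f]$

Each manifold defines a joint law of an observation and its latent position,

$$\pi_f(dx,dz):=Z_f(x)^{-1}e^{-|x-f(z)|^2/T}\,\mu(dx)\,\nu(dz).\tag{3}$$

A *run* consists of rounds $t=1,\dots,\tau$ with batch sizes $n_t=2^{t-1}n_1$. Each round has two steps.

### 3.1 Projection

Draw $n_t$ independent pairs $(x_j,z_j)$ from $\pi_{f_{t-1}}$. That is, draw $x_j$ from $\mu$, and draw $z_j$ from its posterior under the current manifold.

### 3.2 Adaptation

Set

$$f_t:=\operatorname*{argmin}_{f\in\mathcal F}\ \frac1{n_t}\sum_{j=1}^{n_t}|x_j-f(z_j)|^2+\lambda Q[f],\tag{4}$$

taking the minimizer of least norm if there are several. This is a convex problem. In the quadratic setting it is kernel ridge regression.

### 3.3 Initialization and Restarts

Every run starts from $f_0=0$, so the first batch is drawn from $\mu\otimes\nu$. The algorithm makes independent runs and returns the output with the smallest value of $R_T$.

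We count arithmetic operations, comparisons, elementary functions and uniform draws on real numbers. Suppose that $\nu$ has $N$ atoms, whose kernel matrix is given. In the quadratic setting a run then costs $d\cdot\mathrm{poly}(N,n_\tau)$ operations, and evaluating its output costs $O(mdN)$.

On rational input, a run only solves rational linear systems and samples from explicit finite distributions. Sampling within total variation $2^{-b}$ takes time polynomial in $b$ and the input size. Thus the algorithm also runs in the bit model with polynomial overhead.

## 4. Relations to Other Algorithms

### 4.1 The Connection to EM

Sampling the latent variables is the stochastic EM method of Celeux and Diebolt (1985), and the use of a temperature is familiar from deterministic annealing (Rose, 1998). Our contribution is the global analysis.

The quantitative guarantees for EM that we know of assume data generated by the fitted model. They concern good initial values (Balakrishnan et al., 2017), two components (Xu et al., 2016; Daskalakis et al., 2017), or overparameterized mixtures (Zhou et al., 2025). Even on such data, ordinary EM from a random start can fail with overwhelming probability (Jin et al., 2016). The polynomial-time method of He and Cheng (2026) likewise addresses the estimation of a true mixture. On arbitrary data, maximum likelihood is NP-hard already for two spherical components (Tosh and Dasgupta, 2018).

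For principal curves and manifolds, later fitting methods such as those of Kirov and Slepčev (2017) and Meng and Eloyan (2021) remain local.

### 4.2 Approximation Schemes and Hardness

For $k$-means one can draw a small sample and enumerate its labelings (Inaba et al., 1994; Kumar et al., 2004). The cost is exponential in a power of $1/\varepsilon$. Cohen-Addad et al. (2026) prove a nearly matching lower bound for $k$-means under a hypothesis they call XXH.

Together with Proposition 2 below, enumeration would also give a result like our Corollary 4. It does not give polynomial dependence on $1/\varepsilon$. That comes from letting each round guide the labels of the next.

Our refinement to high precision uses the fact that few directions are nonconvex. Koehler et al. (2022) exploit a similar structure in Ising models, and Lee et al. (2019) combine polynomial approximation with real algebraic algorithms to find modes in low dimension. Our lower bound encodes Label Cover in a linear subspace, following Guruswami et al. (2016) and Briët et al. (2017). What is added here is a decoding argument valid for every kernel.

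## 5. Global Convergence Bounds

### 5.1 Preliminaries

Fix $T>0$ and a global minimizer $f^*=W^*\Phi$ of $R_T$, and put $\pi^*:=\pi_{f^*}$. Adjoints will be written $W^\top$. Regression on data from $\pi^*$ has regularized risk and excess risk

$$L[f]:=\int|x-f(z)|^2d\pi^*+\lambda Q[f],\qquad\Delta[f]:=L[f]-L[f^*].$$

Taking logarithms in (3) and integrating gives

$$T\int\log\frac{d\pi_f}{d(\mu\otimes\nu)}\,d\pi^*=R_T[f]-L[f].$$

Use this for $f^*$, and then subtract the same equation for $f$. Writing KL for relative entropy, we obtain

$$R_T^*=L[f^*]+T\,\mathrm{KL}(\pi^*\|\mu\otimes\nu),\tag{5}$$

$$\Delta[f]=\big(R_T[f]-R_T^*\big)+T\,\mathrm{KL}(\pi^*\|\pi_f).\tag{6}$$

These are the usual EM identities (Dempster et al., 1977; Neal and Hinton, 1998), centered at the global optimum. With this centering, both terms on the right of (6) are nonnegative on $\mathcal F$. Hence $\Delta$ controls both the optimization error and the error in the assignments, arbitrarily far from $f^*$.

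### 5.2 A Reduction to Supervised Learning

**Proposition 1 (Reduction)** *Suppose that the adaptation step, applied to $n$ independent pairs from $\pi^*$, returns $f\in\mathcal F$ with $\mathbb E\Delta[f]\le\delta(n)$, for $n=n_1,\dots,n_\tau$. Then a run satisfies*

$$\Pr\{\Delta[f_\tau]\le2\delta(n_\tau)\}\ge\tfrac14e^{-2H},\qquad H:=n_1\mathrm{KL}(\pi^*\|\mu\otimes\nu)+\frac1T\sum_{t=1}^{\tau-1}n_{t+1}\delta(n_t).$$

**Proof** Let $P$ be the joint law of all batches in a run. Let $P^*$ be the law under which all pairs are drawn independently from $\pi^*$. Under either law, define $f_t$ from batch $t$ by (4). The chain rule for relative entropy and (6) give

$$\mathrm{KL}(P^*\|P)=n_1\mathrm{KL}(\pi^*\|\mu\otimes\nu)+\sum_{t=1}^{\tau-1}n_{t+1}\,\mathbb E_{P^*}\mathrm{KL}(\pi^*\|\pi_{f_t})\le H.$$

Let $\mathcal E$ be the event in the statement. Since $\Delta\ge0$, Markov's inequality gives $P^*(\mathcal E)\ge\frac12$. Data processing, applied to the indicator of $\mathcal E$, yields

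$$H\ge P^*(\mathcal E)\log\frac1{P(\mathcal E)}-\log2\ge\frac12\log\frac1{P(\mathcal E)}-\log2.$$

Rearranging proves the claim. ■

The proof uses neither the form of the loss nor that of the learner, provided the learner's output lies in $\mathcal F$. It remains to show that $n\delta(n)$ is bounded.

### 5.3 Rates of Convergence

In the bounded setting, call $D\ge1$ an *effective dimension* if $D\ge\dim\mathcal H$, or if $Q[f]=\|W\|^2$ and some subspace $E\subset\mathcal H$ satisfies

$$D\ge\dim E+\lambda^{-1}\sup_z\operatorname{dist}(\Phi(z),E)^2.\tag{7}$$

This notion does not involve the data dimension $d$.

**Proposition 2 (Supervised Rates)** *In the quadratic setting one may take $\delta(n)=8R_T^*/(\lambda n)$ for $n\ge1/\lambda$. In the bounded setting one may take $\delta(n)=32r^2D/n$ for $n\ge1$.*

The proof is a stability argument of a known type, given in Appendix A.1. We can now state the main result.

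**Proposition 3 (Global Convergence)** *Let $T>0$ and $0<\varepsilon\le1$.*

1. *In the quadratic setting, let $\kappa\ge R_T^*/(\lambda T)$, $n_1=\lceil1/\lambda\rceil$ and $\tau=\lceil\log_2(32/\varepsilon)\rceil$. A run draws fewer than $128/(\lambda\varepsilon)$ observations. With probability at least*
$$\tfrac14\,(\varepsilon/64)^{47\kappa}\tag{8}$$
*it achieves $\Delta[f_\tau]\le\varepsilon R_T^*$, and hence $R_T[f_\tau]\le(1+\varepsilon)R_T^*$.*

2. *In the bounded setting, let $D$ be an effective dimension, $n_1=1$ and $\tau=\lceil\log_2(128D/\varepsilon)\rceil$. With probability at least*
$$\tfrac14\,\big(\varepsilon/(256D)\big)^{185Dr^2/T}\tag{9}$$
*a run achieves $R_T[f_\tau]\le R_T^*+\varepsilon r^2$.*

**Proof** For part 1, we have $2\delta(n_\tau)\le32\cdot2^{-\tau}R_T^*\le\varepsilon R_T^*$. By (5) and $n_1\le2/\lambda$, the first term of $H$ is at most $2\kappa$. Each further term is at most $16\kappa$. Thus

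$$2H\le32\kappa\log_2(64/\varepsilon)\le47\kappa\log(64/\varepsilon).$$

The number of observations is less than $2^\tau n_1\le128/(\lambda\varepsilon)$.

For part 2, we have $2\delta(n_\tau)=128\cdot2^{-\tau}r^2D\le\varepsilon r^2$. The density in (3) is at most $e^{4r^2/T}$, so the first term of $H$ is at most $4r^2/T$. Each further term equals $64Dr^2/T$. Thus $2H\le128(Dr^2/T)\log_2(256D/\varepsilon)$.

In both cases Proposition 1 and (6) complete the proof. ■

Consequently, in the quadratic setting $\lceil4(64/\varepsilon)^{47\kappa}\log(1/\alpha)\rceil$ runs succeed with probability at least $1-\alpha$. One may always take $\kappa=S/(\lambda T)$, which can be read off the data. For fixed $\kappa$ and $\lambda$, the total cost is linear in $md$ and polynomial in $N$ and $1/\varepsilon$.

Part 2 covers weak regularization. In Example 3 we may take $D=M$, and the adaptation step computes cluster means. For fixed $Mr^2/T$, the average log-likelihood can therefore be maximized within any additive error, on arbitrary data, in time polynomial in $m$, $d$, $M$ and the inverse error.

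For the Gaussian kernel of width $\sigma$ on $[0,1]^q$, use the features

$$\Phi_\alpha(z)=e^{-|z|^2/(2\sigma^2)}\frac{z^\alpha}{\sigma^{|\alpha|}\sqrt{\alpha!}},\qquad\text{for which}\quad\sum_\alpha4^{|\alpha|}\Phi_\alpha(z)^2=e^{3|z|^2/\sigma^2}.$$

Truncation at degree $O(\log(2/\lambda))$ in (7) gives $D=O_{q,\sigma}(\log^q(2/\lambda))$. For fixed $q,\sigma$ and $r^2/T$, the number of restarts is thus quasi-polynomial in $1/\lambda$.

### 5.4 Hard Assignments

A low temperature brings us back to the original functional.

**Corollary 4 (Approximation Scheme for $R_0$)** *Consider the quadratic setting and $0<\varepsilon\le1$. Suppose that we are given $N\ge2$ latent points whose features form an $\varepsilon\sqrt{\lambda/2}$-net of $\Phi(\mathcal Z)$. With probability at least $2/3$, one can find $f$ with $R_0[f]\le(1+5\varepsilon)R_0^*$ in*

$$md\cdot\exp\Big(O\Big(\frac{\log N\,\log(2/\varepsilon)}{\lambda\varepsilon}\Big)\Big)$$

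*operations. For a fixed Hölder continuous kernel on a cube and fixed $\lambda$, the exponent is $O(\varepsilon^{-1}\log^2(2/\varepsilon))$.*

**Proof** Let $\nu$ be uniform on the net. If $z'$ is the net point for $z$, then

$$|x-f(z')|^2\le(1+\varepsilon)|x-f(z)|^2+(1+\varepsilon^{-1})\tfrac12\varepsilon^2\lambda\|W\|^2.$$

Therefore $R_0\le R_T\le(1+\varepsilon)R_0+T\log N$.

We may assume $S>0$. Since $|x-f(z)|^2+\lambda|f(z)|^2\ge\lambda|x|^2/2$, we have $\lambda S/2\le R_0^*\le S$. Hence one of the temperatures $T=\varepsilon2^{-j}S/\log N$, with $0\le j\le\lceil\log_2(2/\lambda)\rceil$, satisfies

$$\varepsilon R_0^*/2\le T\log N\le\varepsilon R_0^*.$$

At this temperature $R_T^*\le(1+2\varepsilon)R_0^*$, and Proposition 3 applies with $\kappa=6\log N/(\lambda\varepsilon)$. Make the corresponding number of runs at every listed temperature, and return the manifold with the smallest recorded value of $R_T$. This value is at least $R_0[f]$. With probability at least $2/3$ it is at most $(1+\varepsilon)(1+2\varepsilon)R_0^*\le(1+5\varepsilon)R_0^*$.

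For a Hölder kernel on a cube, a regular grid gives $\log N=O(\log(2/\varepsilon))$. ■

### 5.5 Solutions of High Precision

At positive temperature, the dependence on the accuracy can be reduced by a further exponential. The minimum need not be unique, isolated or nondegenerate.

**Proposition 5 (The Minimum to $b$ Bits)** *Consider the quadratic setting with $T>0$, data in the ball of radius $r$, and a measure $\nu$ with $N$ atoms. Let $\kappa\ge\max\{1,R_T^*/(\lambda T)\}$ be given, and put $B:=2+r^2/T+1/\lambda+\kappa$. For each integer $b\ge1$, one can find $f$ with*

$$R_T[f]\le R_T^*+2^{-b}T,$$

*with probability at least $2/3$, in $\mathrm{poly}(m,d,N)\cdot(Bb)^{O(\kappa)}$ real operations.*

The proof is in Appendix A.2. Proposition 3 supplies a point near $W^*$, where all but $4\kappa$ directions are strongly convex. Eliminating those directions leaves an analytic function of few variables.

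### 5.6 Isotropic Noise

Noise of variance $T/2$ in each coordinate makes $\kappa$ grow with $d$. For the expected functional, a linear projection removes this contribution.

**Proposition 6 (Removing Noise)** *Consider the quadratic setting. Let $\mu$ be the law of $x=s+\sigma\xi$, where $\xi$ is standard Gaussian, $s$ is independent of $\xi$, and $2\sigma^2\le T$. Let $\Pi$ be an orthogonal projection with $\mathbb E\langle s,v\rangle^2\le\eta|v|^2$ for all $v\in\ker\Pi$. Then $R_T[\Pi f]\le R_T[f]+\eta/\lambda$ for every $f$.*

**Proof** Put $V=(I-\Pi)W$ and $v(z)=V\Phi(z)$. Then

$$R_T[f]-R_T[\Pi f]=\lambda\|V\|^2-T\,\mathbb E\log\int e^{(2\langle x,v(z)\rangle-|v(z)|^2)/T}\,\pi_{\Pi f}(dz\mid x).$$

The posterior here depends only on $\Pi x$. Bound $\langle s,v(z)\rangle$ by $|V^\top s|$, and apply Jensen's inequality to the expectation over $(I-\Pi)\xi$. Since $2\sigma^2\le T$, we have $\mathbb E\,e^{(2\sigma\langle\xi,v\rangle-|v|^2)/T}\le1$ for every fixed $v$. The difference is therefore at least

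$$\lambda\|V\|^2-2\,\mathbb E|V^\top s|\ge\lambda\|V\|^2-2\sqrt\eta\,\|V\|\ge-\eta/\lambda.\qquad■$$

On manifolds in the range of $\Pi$, the functionals for $x$ and $\Pi x$ differ by a constant. We may thus run the algorithm on $\Pi x$, with

$$\kappa=\frac{\mathbb E|s|^2}{\lambda T}+\frac{\operatorname{rank}\Pi}{2\lambda}.$$

If $s$ lies on a manifold with $M$ basis functions, projection onto the $M$ leading eigenvectors of $\mathbb Exx^\top$ gives $\eta=0$. The exponent is then independent of $d$.

## 6. Lower Bounds

One might hope that a sufficiently smooth kernel makes the problem easier. The next result rules this out, even when the kernel and $\lambda$ are fixed in advance. Finite latent grids are included, by taking $\mathcal Z$ to be the grid.

**Proposition 7 (Hardness for Every Kernel)** *Consider the quadratic setting. Fix any nonconstant kernel as in section 2, any $\lambda\in(0,1]$, and any $\nu$ of full support. There are constants $c,C,T_0>0$ and a polynomial-time map from 3-CNF formulas of size $n\ge2$ to centered data sets and rational thresholds $\theta$, with the following properties. The data satisfy $\max_i|x_i|^2\le Cn\log^Cn$, and for all $T\in[0,T_0]$,*

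$$R_T^*\le\theta\ \text{ if the formula is satisfiable},\qquad R_T^*\ge\theta+c\ \text{ otherwise}.$$

The proof is in Appendix A.3. The coordinates of the data are rational multiples of one square root. This factor can be removed, because multiplying the data by $a$ and the temperature by $a^2$ multiplies the optimum by $a^2$.

The randomized exponential time hypothesis states that no bounded-error algorithm decides 3-SAT formulas with $n$ clauses in time $2^{o(n)}$.

**Corollary 8 (Optimality of the Exponents)** *Fix $k,\lambda,\nu$ as in Proposition 7, and let $d$ be part of the input. Consider the task of approximating the minimum value within a factor $1+\varepsilon$.*

1. *For $R_0$, no deterministic algorithm takes time polynomial in the input size and $1/\varepsilon$, unless $\mathrm P=\mathrm{NP}$.*

2. *Assume the randomized exponential time hypothesis, and let $0<\eta<1$. Up to factors polynomial in the input size and $1/\varepsilon$, no algorithm takes time $\exp(O(\varepsilon^{-(1-\eta)}))$ for $R_0$. Nor does any take time $(2/\varepsilon)^{O(\kappa^{1-\eta})}$ for $R_T$ with $T>0$, even with $\kappa=S/(\lambda T)$.*

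**Proof** Since $R_T^*\le S\le Cn\log^Cn$, the accuracy $\varepsilon=c/(2Cn\log^Cn)$ separates the two cases of Proposition 7. This proves part 1. At $T=T_0$ we also have $\kappa=O(n\log^Cn)$. Either running time in part 2 would then be $2^{o(n)}$. ■

## 7. Conclusion

The two questions of Smola et al. (2001) have a common answer. With hard assignments and quadratic regularization, global minimization in unbounded dimension is NP-hard for every nonconstant kernel. For Hölder kernels on a cube, and under the randomized exponential time hypothesis, accuracy $\varepsilon$ costs $\exp(\varepsilon^{-1+o(1)})$. With probabilistic assignments and bounded $\kappa$, a small change to the original algorithm needs only polynomially many restarts.

The constants in (8) and (9) are large, and we make no claim about the number of restarts needed in practice. Our lower bounds require growing dimension, so they leave room for faster algorithms when $d$ is fixed. It is also open whether the factor $b^{O(\kappa)}$ in Proposition 5 can be replaced by a fixed power of $b$. Finally, the argument of Proposition 1 is not specific to manifolds, and invites application to other latent variable models with a supervised rate of order $1/n$.

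## Appendix A. Proofs

### A.1 Proof of Proposition 2

We use stability under replacement of one example (Bousquet and Elisseeff, 2002). See Koren and Levy (2015) and Gonen and Shalev-Shwartz (2018) for its use in proving fast rates.

Draw $(x_j,z_j)$, $j=0,\dots,n$, independently from $\pi^*$. Put $\phi_j=\Phi(z_j)$ and $\ell_j(W)=|x_j-W\phi_j|^2$. Let $W$ solve (4) on the examples $1,2,\dots,n$, and let $W'$ solve it on $0,2,\dots,n$. Set

$$V:=W'-W,\qquad X:=\ell_0(W)-\ell_0(W')+\ell_1(W')-\ell_1(W).$$

By exchangeability, the expected minimum in (4) equals $\mathbb E[\ell_1(W)+\lambda Q[W\Phi]]$. It is at most $L[f^*]$. On the other hand, $\mathbb EL[W\Phi]=\mathbb E[\ell_0(W)+\lambda Q[W\Phi]]$. Together with (5), this gives

$$\mathbb E\ell_1(W)\le R_T^*,\qquad\mathbb E\Delta[W\Phi]\le\mathbb E[\ell_0(W)-\ell_1(W)]=\tfrac12\mathbb EX.\tag{10}$$

Let $\lambda_0=\lambda$ if $Q[f]=\|W\|^2$, and $\lambda_0=0$ otherwise. On a convex set, the sum of a quadratic and a convex function exceeds its minimum by at least the quadratic form of the displacement. Apply this to both empirical objectives and add. The shared examples and the regularizers cancel, leaving

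$$X\ge\sum_{j=0}^n|V\phi_j|^2+2n\lambda_0\|V\|^2.\tag{11}$$

**Quadratic setting.** Let $e=\sqrt{\ell_1(W)}+\sqrt{\ell_0(W')}$, so that $\mathbb Ee^2\le4R_T^*$. Expanding the squares gives

$$X\le2e\|V\|+|V\phi_0|^2+|V\phi_1|^2.$$

Comparison with (11) shows that $\|V\|\le e/(n\lambda)$. For $n\lambda\ge1$ it follows that $X\le4e^2/(n\lambda)$. Now (10) gives the first claim.

**Bounded setting.** Put $G=\sum_{j=0}^n\phi_j\phi_j^\top+2n\lambda_0I$ and $h_j=\langle\phi_j,G^+\phi_j\rangle$, where $G^+$ is the pseudoinverse. By Cauchy–Schwarz and (11),

$$|V\phi_j|^2\le h_j\operatorname{tr}(VGV^\top)\le h_jX.$$

The data and the manifolds lie in the ball of radius $r$, so $X\le4r(|V\phi_0|+|V\phi_1|)$. Hence $X\le32r^2(h_0+h_1)$, and exchangeability gives

$$\mathbb E\Delta[W\Phi]\le\frac{32r^2}{n+1}\,\mathbb E\sum_{j=0}^nh_j.$$

Let $g_1\ge g_2\ge\cdots$ be the positive eigenvalues of $\sum_j\phi_j\phi_j^\top$. Then $\sum_jh_j=\sum_ig_i/(g_i+2n\lambda_0)\le\dim\mathcal H$. Moreover, for any subspace $E$,

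$$\sum_{i>\dim E}g_i\le(n+1)\sup_z\operatorname{dist}(\Phi(z),E)^2.$$

Thus $\sum_jh_j\le D$ under either definition of $D$. ■

### A.2 Proof of Proposition 5

We use the following result of Renegar (1992). Whether $s$ polynomial inequalities of degree at most $\ell\ge2$ in $K$ real variables have a common solution can be decided with $(s\ell)^{O(K)}$ arithmetic operations and comparisons.

**Lemma 9 (Local Refinement)** *Let $w^*$ be a global minimizer of $F:\mathbb R^p\to\mathbb R$. Let $B\ge2$ and let $K$ be an integer with $1\le K\le\min(p,B)$. Suppose that $F-F(w^*)$ extends holomorphically, with modulus at most $B$, to the complex ball of radius $1/B$ about $w^*$. Suppose also that at most $K$ eigenvalues of $\nabla^2F(w^*)$ are below $1/B$.*

*There is an absolute constant $C$ such that, given $w_0$ with $|w_0-w^*|\le B^{-C}$, one can find $w$ with $F(w)\le F(w^*)+2^{-b}$. This takes $\mathrm{poly}(p)(Bb)^{O(K)}$ operations and evaluations of $F$, $\nabla F$ and $\nabla^2F$.*

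**Proof** An additive constant does not affect the procedure, so assume $F(w^*)=0$. By Cauchy's estimates, the derivatives of orders one to three have multilinear norm at most $\Lambda:=216B^4$ on the complex ball of radius $1/(2B)$. Put

$$\beta=\frac1{2B},\qquad\rho=\frac\beta{4\Lambda},\qquad\rho'=\frac{\beta\rho}{2\Lambda},\qquad h=\frac{\rho'}{10K}.$$

Choose $C$ so that $B^{-C}\le h$.

*Eliminating the convex directions.* Diagonalize $\nabla^2F(w_0)$ up to an error of operator norm $\beta/4$, for instance by Jacobi's method. The resulting matrix is within $\beta/2$ of $\nabla^2F(w^*)$. In its eigenbasis write $w=(u,v)$, where $u\in\mathbb R^K$ corresponds to the $K$ smallest eigenvalues. Weyl's inequality gives $\nabla^2_{vv}F(w^*)\succeq\beta I$.

For complex $u,v$ with $|u-u^*|\le\rho'$ and $|v-v^*|\le\rho$, define

$$\Psi_u(v):=v-\Lambda^{-1}\nabla_vF(u,v).$$

Its derivative in $v$ has norm at most $1-\beta/\Lambda+2\rho=1-\beta/(2\Lambda)$. Also $|\Psi_u(v^*)-v^*|\le\rho'$. Hence $\Psi_u$ is a contraction of the ball $|v-v^*|\le\rho$ into itself. Its fixed point $v(u)$ is a uniform limit of holomorphic functions, and is real for real $u$.

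The function $g(u):=F(u,v(u))$ is therefore holomorphic and bounded by $B$. It is $\Lambda$-Lipschitz, because $\nabla_vF(u,v(u))=0$. At real points, $g\ge0=g(u^*)$. Iterating $\Psi_u$ from $v_0$ computes $v(u)$ and $g(u)$ to $j$ bits in $\mathrm{poly}(B)\cdot j$ steps.

*Polynomial approximation.* The cube $\mathcal C=u_0+[-h,h]^K$ contains $u^*$. For $u\in\mathcal C$ and complex $|\zeta|\le8$, the point $u_0+\zeta(u-u_0)$ is within $9Kh<\rho'$ of $u^*$. By Cauchy's estimate in $\zeta$, the Taylor polynomial of $g$ at $u_0$ of total degree less than $n$ has error at most $2B8^{-n}$ on $\mathcal C$.

Interpolation on the product grid with $n$ Chebyshev nodes per axis reproduces this polynomial. Its Lebesgue constant is at most $(1+\frac2\pi\log n)^K\le n^K$. Interpolating values of $g$ computed within $8^{-n}$ therefore gives a polynomial $\hat g$ with

$$\sup_{\mathcal C}|\hat g-g|\le5Bn^K8^{-n}\le\eta:=2^{-b}/8,$$

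for a suitable $n=O(b+K^2+\log B)$.

*Minimization.* Bisection with Renegar's procedure finds a level $t\le\min_{\mathcal C}\hat g+\eta$ for which $\{u\in\mathcal C:\hat g(u)\le t\}$ is nonempty. Bisecting the coordinates then finds a point $u\in\mathcal C$ within $\eta/\Lambda$ of this set. It satisfies $g(u)\le4\eta$. Return $u$ together with an approximation of $v(u)$ within $\eta/\Lambda$. The value of $F$ there is at most $5\eta\le2^{-b}$.

There are $O(K(b+\log B))$ calls to Renegar's procedure, each with $2K+1$ inequalities of degree at most $nK$. This gives the stated cost. ■

We now prove Proposition 5. Rescale so that $T=1$, and restrict $\mathcal H$ to the span of the features of the $N$ atoms. This does not change $R_T^*$. Let $F(W)=R_1[W\Phi]$, a function of $p\le dN$ variables.

Since $\lambda\|W^*\|^2\le R_1^*\le r^2$, we have $\|W^*\|\le B$ and $|x-f^*(z)|\le2B$. Extend inner products bilinearly to complex $V$, and put

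$$\chi(x,z):=2\langle x-f^*(z),V\Phi(z)\rangle-\langle V\Phi(z),V\Phi(z)\rangle.$$

For real $V$,

$$F(W^*+V)-F(W^*)=\lambda\big(2\langle W^*,V\rangle+\langle V,V\rangle\big)-\int\log\mathbb E_{\pi^*}[e^\chi\mid x]\,d\mu(x).\tag{12}$$

If $\|V\|\le1/(15B)$, then $|\chi|\le1/3$ and $|e^\chi-1|<1/2$. So (12) defines a holomorphic extension to this ball, with modulus at most $2$.

Differentiating (12) twice, and bounding a conditional variance by a second moment, gives

$$\nabla^2F(W^*)[V,V]\ge2\lambda\|V\|^2-4\,\mathbb E_{\pi^*}\langle x-f^*(z),V\Phi(z)\rangle^2.$$

The subtracted form is positive semidefinite. By (5), its trace satisfies

$$4\,\mathbb E_{\pi^*}|x-f^*(z)|^2|\Phi(z)|^2\le4R_1^*\le4\kappa\lambda.$$

Hence at most $4\kappa$ eigenvalues of the Hessian are below $\lambda$. Lemma 9 applies with $15B$ in place of $B$ and $K=\min(p,\lfloor4\kappa\rfloor)$.

Finally, $W^*$ minimizes the quadratic function $L$, so $\Delta[W\Phi]\ge\lambda\|W-W^*\|^2$. Proposition 3 with $\varepsilon=B^{-O(1)}$ shows that, with probability at least $2/3$, one of $B^{O(\kappa)}$ runs supplies the required starting point. Apply the procedure of Lemma 9 to every output, abandoning it if it fails or exceeds its operation bound. Return the best result. ■

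### A.3 Proof of Proposition 7

A Label Cover instance consists of a bipartite graph, an alphabet $\{1,\dots,a\}$, and a map $\varphi_e$ of the alphabet into itself for each edge $e=(u,v)$, with $u$ on the left. A labeling satisfies $e$ if $\varphi_e$ sends the label of $u$ to that of $v$.

Bafna et al. (2024, Theorem 1.2) prove the following. For every $\delta_0>0$, there is a polynomial-time reduction from 3-SAT formulas of size $n$ to instances of size at most $n\log^{C(\delta_0)}n$, with $a$ depending only on $\delta_0$. For satisfiable formulas, some labeling satisfies all edges. For unsatisfiable formulas, every labeling satisfies at most a fraction $\delta_0$. We have padded their two alphabets to a common size, which does not change these fractions.

**Constants of the kernel.** For $g\in\mathcal H$ and $z\in\mathcal Z$, define a seminorm and a Hilbert norm by

$$\omega(g):=\tfrac12\Big(\max_{z'}\langle g,\Phi(z')\rangle-\min_{z'}\langle g,\Phi(z')\rangle\Big),\qquad|g|_z^2:=\lambda|g|^2+\langle g,\Phi(z)\rangle^2.$$

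Let

$$A:=\sup\{\omega(g):z\in\mathcal Z,\ |g|_z=1\}.$$

Then $A\le\lambda^{-1/2}$, and $A>0$ because $\Phi$ is not constant. By compactness, $\Phi(\mathcal Z)$ contains a finite $(A\sqrt\lambda/2)$-net $\phi_1,\dots,\phi_\ell$. Put

$$h:=\frac{\lambda A^4}{8\ell},\qquad\delta_0:=\frac h{8A^2}.$$

This fixes $a$. We will next choose $\gamma>0$, and then $p$ and $T_0$. None of these constants depends on the formula.

**The data.** Let $I$ be the set of pairs consisting of an edge and one of its endpoints. Let $\mathcal L\subset\mathbb R^{I\times a}$ be the subspace of arrays $(w_{\iota,j})$ that depend on $\iota$ only through its vertex and satisfy

$$w_{v,j}=\sum_{i:\,\varphi_e(i)=j}w_{u,i}\qquad\text{for all }e=(u,v)\text{ and all }j.\tag{13}$$

The orthogonal projection $\Pi$ onto $\mathcal L$ is rational and computable in polynomial time. For independent uniform $\iota\in I$ and $s\in\{\pm1\}^a$, put

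$$y:=\sqrt{|I|}\;\Pi(e_\iota\otimes s).$$

This vector is symmetrically distributed, with $\mathbb Eyy^\top=\Pi$ and $|y|^2\le a|I|$.

Let $\mu$ be the law of $x$, where $x=y/p$ with probability $p$ and $x=0$ otherwise. Taking $1/p$ to be an integer makes $\mu$ the empirical measure of $2^a|I|/p$ points. They are centered and obey the required norm bound.

**The functional.** The data lie in $\mathcal L$, so it suffices to consider $W=\Pi W$. Write

$$g:=W^\top y=\sum_js_jw_{\iota,j},\qquad w_{\iota,j}:=\sqrt{|I|}\,W^\top e_{\iota,j}\in\mathcal H.$$

The arrays obtained in this way are exactly the $\mathcal H$-valued solutions of the equations defining $\mathcal L$. From (1),

$$S-R_0[f]=\mathbb E\max_z\big(2\langle y,f(z)\rangle-p|f(z)|^2\big)-(1-p)\min_z|f(z)|^2-\lambda\|W\|^2.$$

By symmetry, $\mathbb E\max_z\langle y,f(z)\rangle=\mathbb E\omega(g)$. Also $\mathbb E|g|_z^2=\lambda\|W\|^2+|f(z)|^2$. Therefore

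$$\Gamma(W)-p\|W\|^2\le S-R_0[f]\le\Gamma(W),\qquad\Gamma(W):=\max_z\mathbb E\big[2\omega(g)-|g|_z^2\big].\tag{14}$$

**Unsatisfiable formulas.** We claim that $\Gamma(W)\le A^2-\gamma$ for all $W$, if $\gamma$ is small enough. Suppose otherwise, and fix a maximizing $z$ in (14). The quantity

$$\psi:=A^2-2\omega(g)+|g|_z^2=(A-|g|_z)^2+2\big(A|g|_z-\omega(g)\big)$$

is a sum of two nonnegative terms, and $\mathbb E\psi\le\gamma$. Call a vertex *good* if the average of $\psi$ over $s$ at that vertex is at most $4\gamma$. At most a quarter of the elements of $I$ have a bad vertex. Hence at least half of the edges have two good endpoints.

Below, $o(1)$ denotes a quantity tending to zero with $\gamma$, uniformly in the instance, $W$ and $z$, while $a$ stays fixed. At a good vertex, $\psi\le2^{a+2}\gamma$ for every $s$. Thus, for every $s$,

$$|g|_z^2=A^2+o(1),\qquad\omega(g)\ge A^2-o(1).\tag{15}$$

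Let $G_{ij}=\langle w_i,w_j\rangle_z$ be the Gram matrix of the vectors at this vertex. Since $|g|_z^2=s^\top Gs$, averaging (15) against $1$ and against $s_is_j$ gives

$$\operatorname{tr}G=A^2+o(1),\qquad G_{ij}=o(1)\quad(i\ne j).\tag{16}$$

The net property gives $\omega(g)\le\max_l|\langle g,\phi_l\rangle|+\frac A2|g|_z$. By (15), $\sum_l\langle g,\phi_l\rangle^2\ge A^4/4-o(1)$. Averaging over $s$, we find

$$\frac{A^4}4-o(1)\le\sum_{l=1}^\ell\sum_{j=1}^a\langle w_j,\phi_l\rangle^2\le\frac\ell\lambda\|G\|_{\rm op}.$$

The last step holds because $\langle\sum_jc_jw_j,\phi_l\rangle^2\le c^\top Gc/\lambda$ for all $c\in\mathbb R^a$. In view of (16), every good vertex has a label $j$ with $|w_j|_z^2\ge2h-o(1)$.

Give each good left vertex a label of largest norm. Consider an edge $e=(u,v)$ with good endpoints, and let $i$ be the label of $u$. For sufficiently small $\gamma$, equations (13) and (16) show that

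$$|w_{v,\varphi_e(i)}|_z^2\ge2h-o(1)\ge h,$$

and that at most $2A^2/h$ labels of $v$ have squared norm at least $h$. Give each good right vertex one of these labels uniformly at random, and label the other vertices arbitrarily. The expected fraction of satisfied edges is at least $h/(4A^2)>\delta_0$, a contradiction.

This proves the claim and fixes $\gamma$. By (14), for every $T\ge0$,

$$R_T^*\ge R_0^*\ge S-A^2+\gamma.\tag{17}$$

**Satisfiable formulas.** Choose $z$ and $g_0$ with $|g_0|_z=1$ and $2A\omega(g_0)-A^2\ge A^2-\gamma/8$. Take a labeling that satisfies all edges. At each vertex put $w_j=Ag_0$ for its label $j$, and $w_j=0$ for the other labels. This array solves (13), and $g=\pm Ag_0$. The corresponding $W$ satisfies

$$\Gamma(W)\ge A^2-\gamma/8,\qquad\|W\|^2\le A^2/\lambda\le\lambda^{-2}.$$

Choose $p\le\lambda^2\gamma/8$. Then (14) gives $R_0[f]\le S-A^2+\gamma/4$.

To pass to positive temperature, put

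$$\nu_\rho:=\inf_z\nu\{z':|\Phi(z')-\Phi(z)|\le\rho\}.$$

This is positive for $\rho>0$, by compactness and full support. Moving the feature vector by at most $\rho$ increases the loss by at most $2\rho(|W^\top x|+\|W\|^2)$. Moreover, $\mathbb E|W^\top x|=\mathbb E|g|\le\|W\|$. Restricting the integral $Z_f(x)$ to such a neighborhood of an optimal latent position gives

$$R_T[f]\le R_0[f]+4\rho/\lambda^2+T\log(1/\nu_\rho).$$

Take $\rho=\lambda^2\gamma/32$ and a rational $T_0>0$ with $T_0\log(1/\nu_\rho)\le\gamma/8$. For $0\le T\le T_0$ we obtain

$$R_T^*\le S-A^2+\gamma/2.\tag{18}$$

Finally, fix a rational constant $\theta_0\in[A^2-3\gamma/4,\,A^2-\gamma/2]$. By (17) and (18), the proposition holds with $\theta=S-\theta_0$ and $c=\gamma/4$. ■
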